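# The Backbone Sets a Decoy: What a Low-Rank Adapter Learns in Bilevel Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel fine-tuning trains the backbone of a model on one data split and a small adapter on another. With Low-Rank Adaptation (LoRA) of rank $r$ on $L$ matrices of size $n\times n$, the adapter has about $2Lnr$ degrees of freedom, so one expects its split to determine that many parameters. However, the backbone anticipates the adapter. It can insert a low-rank decoy that the adapter must spend its whole rank removing. We characterize the models the backbone can induce and compute the exact risk of the bilevel solution in linear models, for every penalty parameter. The adapter's split determines only $O(Lr^2+Lr\log n)$ parameters, whatever the curvature of the loss. We identify the largest possible value up to an additive $2$. For one rank-one adapter it is the Radon–Hurwitz number of $n$, which is $25$ for $n=4096$. The same count governs regular nonlinear models asymptotically. For minimum-norm interpolation, the value of the adapter's split collapses once it has more examples than the adapter has degrees of freedom.

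## 1 Introduction

Parameter-Efficient Fine-Tuning (PEFT) adapts a pretrained model through a small trainable module. LoRA [15], for example, adds a low-rank matrix to selected weight matrices. Full fine-tuning is more expressive but needs much more memory.

To combine the two, Shirkavand, Yu, He and Huang [20] proposed Bilevel-ZOFO. At the lower level, an adapter minimizes the loss on a split $\mathfrak D_p$. At the upper level, the backbone minimizes the loss of the adapted model on a second split $\mathfrak D_f$. The split is meant to improve generalization, and their experiments give two thirds of the training data to the adapter.

Their theory concerns convergence to a stationary point and does not describe the solution. With LoRA, both levels act on the same weights, so the upper level may be able to undo the lower one. This raises the question of this paper: **how much of the bilevel solution is learned from the adapter's data?**

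The mechanism is visible for one matrix and the losses $\frac12\|w-w_f\|^2$ and $\frac12\|w-w_p\|^2$:

- If the backbone is frozen at $w_f$, the adapter corrects the $r$ *largest* singular components of $w_f-w_p$.
- If the backbone leads, it subtracts a rank-$r$ matrix aligned with the $r$ *smallest* components. The adapter removes this decoy and corrects only those components.

A general loss couples the layers, and the singular value decomposition no longer solves the problem. We show that a topological obstruction still forces a good decoy to exist.

### 1.1 Contributions

1. Under a growth condition, we show that the lower level is equivalent to a rank constraint on its gradient (Theorem 3.2).
2. We derive the exact risk of the bilevel and penalized solutions in linear models. It identifies the number $\kappa$ of parameters learned from $\mathfrak D_p$ (Theorem 4.2).
3. We determine the supremum of $\kappa$ over all curvatures up to an additive $2$, and show that $\kappa\le 2Lr(r+\lceil\log_2 n\rceil)+2$ (Theorem 4.3). For Kronecker curvature, $\kappa=O(Lr^3/n)$ and every local solution is global (Theorem 4.4).
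4. We extend the analysis to regular nonlinear models and to interpolation (Theorems 4.7 and 4.8).

## 2 Related work

### 2.1 Bilevel Methods and Low-Rank Adaptation

Bilevel-ZOFO [20] builds on the penalty method of Lu and Mei [16]. BiLoRA [18] divides the parameters of an adapter between two levels and keeps the backbone frozen. The closest analysis is that of Block et al. [8], who train a shared linear backbone together with task-specific LoRA adapters. There, all variables minimize one objective, so a decoy brings no advantage.

Bai et al. [5] compute the statistical effect of data splitting with a ridge lower level. Bao et al. [6] give stability bounds for bilevel learning, and Vicol et al. [21] study its implicit bias. With a frozen backbone, linearized LoRA is reduced-rank regression [13], whose error scales with $nr$ [9]. We know of no earlier result showing that a leading backbone changes this count.

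### 2.2 Gaussian Geometry and Spaces of Matrices

The duality between rank $r$ and rank $n-r$ in nearest-point problems is classical [11]. Our $\kappa$ is the ambient dimension minus a nonconvex analogue of the statistical dimension [4]. Gordon's inequality [14] is normally used to show that a random subspace misses a cone of small width. We use it in the opposite direction, on a cone that no large subspace can miss.

The largest dimension of a space of nonsingular real matrices is the Radon–Hurwitz number [1, 2]. Spaces with bounded corank are studied in [10, 12, 19]. In particular, Causin [10] handles corank one by passing to an auxiliary family of invertible matrices. We need a bound for $L$ blocks of any corank, and we prove one using Schur complexes [3] and the signed permutation action of [7]. That bound is a tool here, and we claim no priority for it.

## 3 Bilevel Model with a Low-Rank Lower Level

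### 3.1 Preliminaries and Notation

A weight vector $w\in\mathbb R^d$ consists of matrices $w_1,\dots,w_L\in\mathbb R^{n\times n}$ and possibly further coordinates. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=\langle v,Hv\rangle$, and $s_1\ge s_2\ge\cdots$ for singular values.

Fix $1\le r<n$. The adapter set $\mathcal A$ consists of all $p\in\mathbb R^d$ with $\operatorname{rank}p_j\le r$ for every $j$ and all further coordinates zero. Its dimension is
$$d'=Lr(2n-r).$$
Let $f$ and $g$ be the average losses on $\mathfrak D_f$ and $\mathfrak D_p$. The splits have sizes $N_f$ and $N_p$, and $N=N_f+N_p$.

### 3.2 Bilevel Model

With LoRA, the losses depend on the backbone $\theta$ and the adapter $p$ only through the merged weights $w=\theta+p$. The model of [20] becomes
$$\min_{\theta\in\mathbb R^d,\ p\in\mathcal A} f(\theta+p)\quad\text{s.t.}\quad p\in\operatorname*{arg\,min}_{s\in\mathcal A} g(\theta+s).\tag{1}$$
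Its penalized form, for $\lambda>0$, is
$$\inf_{\theta\in\mathbb R^d,\ p\in\mathcal A}\ f(\theta+p)+\lambda\Big(g(\theta+p)-\inf_{s\in\mathcal A}g(\theta+s)\Big).\tag{2}$$

**Definition 3.1.** A vector $w$ is *inducible* if $w=\theta+p$ for a feasible pair of (1). We define the closed symmetric cone
$$\mathcal C=\{G\in\mathbb R^d:\ \operatorname{rank}G_j\le n-r\ \text{ for all } j\}.$$

**Theorem 3.2.** *Let $g$ be differentiable. If $w$ is inducible, then $\nabla g(w)\in\mathcal C$. Conversely, suppose that $\nabla g(w)\in\mathcal C$ and that, for some $\mu>0$,*
$$g(w+v)\ge g(w)+\langle\nabla g(w),v\rangle+\tfrac\mu2\|v\|^2\quad\text{whenever } g(w+v)\le g(w).\tag{3}$$
*Then $w$ is induced by a backbone whose lower-level problem has a unique global minimizer.*

Condition (3) holds everywhere if $g$ is strongly convex in the merged weights.

The cone $\mathcal C$ has codimension $Lr^2$, independently of $n$. This alone does not bound the influence of $\mathfrak D_p$, because a real cone of small codimension can be far from a typical point. The boundary of a narrow circular cone is an example. The relevant quantities are the following.

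**Definition 3.3.** For $H\succ0$ and $z\sim\mathcal N(0,I_d)$, let
$$\kappa(H)=\mathbb E\operatorname{dist}(z,H^{-1/2}\mathcal C)^2.$$
Let $\ell$ be the largest dimension of a linear subspace of $\mathbb R^d$ that meets $\mathcal C$ only at $0$. If $n$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its Radon–Hurwitz number is $\rho(n)=8a+2^b$.

## 4 Statistical Guarantees

All proofs are in Appendix A.

### 4.1 Linear Models

**Assumption 4.1.** We assume the following.

- The labels are $y=\langle x,w^*\rangle+\varepsilon$, with fixed inputs $x\in\mathbb R^d$ and independent $\varepsilon\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$.
- The loss is $\frac12(y-\langle x,w\rangle)^2$.
- On each split, the average of $xx^\top$ equals $H\succ0$.

**Theorem 4.2.** *Under Assumption 4.1, almost surely (1) has a solution, and its merged weights $\hat w_\infty$ are unique. They satisfy*
$$\mathbb E\|\hat w_\infty-w^*\|_H^2=\sigma^2\Big(\frac{d-\kappa(H)}{N_f}+\frac{\kappa(H)}{N_p}\Big).\tag{4}$$
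*Almost surely, the merged weights of all minimizing sequences of (2) converge to one point $\hat w_\lambda$. With $\alpha=N_p/N$ and $\beta=\lambda/(1+\lambda)$,*
$$\mathbb E\|\hat w_\lambda-w^*\|_H^2=\frac{\sigma^2d}{N_f}-\sigma^2\kappa(H)\,\beta(2\alpha-\beta)\Big(\frac1{N_f}+\frac1{N_p}\Big).\tag{5}$$

Least squares with $k$ parameters and $m$ examples has risk $\sigma^2k/m$. Thus (4) says that $\kappa(H)$ parameters are learned from $\mathfrak D_p$ and the rest from $\mathfrak D_f$. Our main result bounds this number.

**Theorem 4.3.** *For all $L$ and all $1\le r<n$,*
$$\ell\ \le\ \sup_{H\succ0}\kappa(H)\ \le\ \ell+2.$$
*Moreover,*
$$L\max\{r^2,\rho(n)\}\ \le\ \ell\ \le\ 2Lr\big(r+\lceil\log_2n\rceil\big),\tag{6}$$
*and $\ell=\rho(n)$ when $L=r=1$.*

The bound allows any conditioning and any coupling between layers. For $r\ge\log_2n$, the supremum is $\Theta(Lr^2)$. For one matrix, the theorem gives:

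| $n$ | $r$ | Degrees of freedom $d'$ | $\sup_H\kappa(H)$ |
|---|---|---|---|
| 4095 | 1 | 8,189 | between 1 and 3 |
| 4096 | 1 | 8,191 | between 25 and 27 |
| 4096 | 8 | 65,472 | between 64 and 322 |

We call $H$ *Kronecker* if it is block diagonal and acts on the $j$-th matrix by $W\mapsto A_jWB_j$, with $A_j,B_j\succ0$. Multi-output linear regression has curvature of this form.

**Theorem 4.4.** *If $H$ is Kronecker, then $\kappa(H)\le C_0Lr^3/n$ for an absolute constant $C_0$. Under Assumption 4.1, almost surely every local solution of (1) is then a global solution.*

In this case a wider layer learns less from $\mathfrak D_p$ than any fixed amount once $n$ is large, and no local solution avoids the effect.

**Remark 4.5.** The upper bound does not need equal designs. Let $f,g$ be quadratics with fixed Hessians $H_f,H_p\succ0$. Suppose their minimizers satisfy $w_f-w_p\sim\mathcal N(0,\Sigma)$. Then
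$$\mathbb E\|\hat w_\infty-w_f\|_{H_f}^2\le(\ell+2)\,\big\|H_f^{1/2}\Sigma H_f^{1/2}\big\|_{\rm op}.$$

### 4.2 Regular Nonlinear Models

The following are the usual conditions for a well-specified, identifiable likelihood. They do not require convexity.

**Assumption 4.6.** The dimensions are fixed, the splits are independent, $N\to\infty$, and $N_p/N\to\alpha\in(0,1)$. Each loss $\phi\in\{f,g\}$, with sample size $N_\phi$, satisfies the following.

- $\phi$ is $C^2$. Near $w^*$, its Hessian converges uniformly in probability to a continuous function whose value at $w^*$ is $H\succ0$.
- For each $\epsilon>0$ there is $\eta>0$ such that $\inf_{\|w-w^*\|\ge\epsilon}\phi(w)\ge\phi(w^*)+\eta$ with probability tending to one.
- $\sqrt{N_\phi}\,\nabla\phi(w^*)$ converges in distribution to $\mathcal N(0,\sigma^2H)$.

**Theorem 4.7.** *Under Assumption 4.6, problem (1) has a solution with probability tending to one. For any measurable choice $\hat w$ of its merged weights, $N\|\hat w-w^*\|_H^2$ converges in distribution to a random variable with mean*
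$$\sigma^2\Big(\frac{d-\kappa(H)}{1-\alpha}+\frac{\kappa(H)}{\alpha}\Big).$$

### 4.3 Interpolating Models

Now let $N\le d$, and measure weights from the pretrained model. Let $w^*\sim\mathcal N(0,I_d)$. The labels are noiseless, and the design matrices $X_f,X_p$ are fixed. Up to positive factors,
$$f(w)=\tfrac12\|X_f(w-w^*)\|^2,\qquad g(w)=\tfrac12\|X_p(w-w^*)\|^2.$$
Problem (1) now has many solutions. Let $\hat w$ be the point of least norm in the closure of the set of their merged weights.

**Theorem 4.8.** *For Lebesgue-almost every $(X_f,X_p)$, the point $\hat w$ is almost surely unique, and $\mathbb E\|\hat w-w^*\|^2=d-N_f-\kappa$, where*
$$\kappa=N_p\quad\text{if } N_p\le Lnr,\qquad\qquad 0\le\kappa\le\ell+2\quad\text{if } N_p>d'.$$

Minimum-norm interpolation of $m$ generic examples has error $d-m$, so $\mathfrak D_p$ is worth $\kappa$ examples. Since $d'<2Lnr$, doubling the split can reduce its worth from $Lnr$ examples to at most $\ell+2$.

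### 4.4 Effect of the Penalty and of the Adapter Design

**Tuning the penalty does not restore the count.** Expression (5) is smallest at $\lambda=N_p/N_f$. There it equals $\sigma^2\big((d-\kappa)/N_f+\kappa/N\big)$, with $\kappa=\kappa(H)$. At best, $\kappa$ parameters benefit from both splits.

**Freezing one factor does.** If one full-rank LoRA factor is fixed, as in [23], the adapters form a subspace $T$ of dimension $Lnr$. Under Assumption 4.1, the lower level is then equivalent to $\nabla g(w)\in T^\perp$. The computation in Appendix A.3 gives (4) with $\kappa=Lnr$ for every $H$. Halving the trainable parameters therefore raises the count from $O(Lr^2+Lr\log n)$ to $Lnr$.

## 5 Conclusions

We determined how much a LoRA adapter learns when it follows a fully trainable backbone. The lower level reduces to a rank constraint on its gradient. The largest statistical effect of this constraint equals, up to an additive $2$, the largest dimension of a subspace that avoids it. This dimension grows at most logarithmically with the width. The backbone exploits the adapter's freedom to choose both of its singular subspaces, and fixing one of them removes the effect.

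## Limitations

The results describe solutions of (1) and (2). They do not describe a fixed number of training steps, and so they do not contradict the experiments of [20]. We treat one task, square adapted matrices and, as in [20], no weight decay. Prompt and prefix tuning are not covered. Assumption 4.6 excludes networks with parameter symmetries. Theorem 4.8 depends on selecting the solution by the norm of its merged weights, and it leaves the range $Lnr<N_p\le d'$ open. The two sides of (6) need not have the same order when $r$ is small compared with $\log n$.

## A Proofs

### A.1 Lemmas from the literature

**Lemma A.1** (Gordon [14]). *Let $S$ be a nonempty closed set of unit vectors in $\mathbb R^k$. Let $\Gamma\in\mathbb R^{m\times k}$, $z\in\mathbb R^k$ and $z'\in\mathbb R^m$ have independent standard Gaussian entries. Then*
$$\mathbb E\min_{u\in S}\|\Gamma u\|\ge\mathbb E\|z'\|-\mathbb E\max_{u\in S}\langle z,u\rangle.$$

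**Lemma A.2** ([1, 2]). *The largest dimension of a linear space of real $m\times m$ matrices whose nonzero members are all invertible is $\rho(m)$. In particular, it is at most $2v_2(m)+2$, where $v_2$ is the $2$-adic valuation.*

**Lemma A.3** (Theorem 1.6 in [22]). *There are absolute constants $C_1,C_2>0$ such that a standard Gaussian $n\times n$ matrix satisfies $\mathbb P(s_{n+1-i}>C_1ti/\sqrt n)\le e^{-C_2ti}$ for all $t>1$ and $1\le i\le n$.*

We also use two standard facts.

**(F1)** Let $K$ be a closed symmetric cone. Almost every $x$ has a unique nearest point $\Pi_Kx$ in $K$. Any nearest point $c$ satisfies $c\perp x-c$. Its norm is $h_K(x):=\max\{\langle x,u\rangle:u\in K,\ \|u\|\le1\}$. Hence $\operatorname{dist}(x,K)^2=\|x\|^2-h_K(x)^2$.

**(F2)** A semialgebraic set $S$ of unit vectors in $\mathbb R^k$ with $\dim S<m$ is missed by the kernel of almost every $X\in\mathbb R^{m\times k}$. Indeed, the pairs $(X,v)$ with $v\in S$ and $Xv=0$ form a set of dimension less than $mk$.

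### A.2 Proof of Theorem 3.2

Let $\mathcal A^\circ$ be the $d'$-dimensional manifold of adapters whose blocks all have rank exactly $r$. Let $T_p$ be its tangent space at $p$. Then $G\perp T_p$ if and only if $G_jp_j^\top=0$ and $p_j^\top G_j=0$ for all $j$. Consequently,
$$\mathcal C=\bigcup_{p\in\mathcal A^\circ}T_p^\perp,\qquad T_{tp}=T_p\quad(t>0).\tag{7}$$

**Lemma A.4.** *Let $G=\nabla g(w)$ and $p\in\mathcal A^\circ$ with $G\perp T_p$. Suppose that (3) holds for $v\in\mathcal A-p$, and that $s_r(p_j)>\|G_j\|_{\rm op}/\mu$ for all $j$. Then $p$ is the unique lower-level minimizer for $\theta=w-p$.*

*Proof.* Let $s\in\mathcal A$ satisfy $g(\theta+s)\le g(w)$. Apply (3) with $v=s-p$ and complete the square:
$$\sum_j\|s_j-(p_j-G_j/\mu)\|^2\le\sum_j\|G_j/\mu\|^2.$$
Here $s_j$ denotes the $j$-th block of $s$. The matrices $p_j$ and $G_j$ have orthogonal row spaces and orthogonal column spaces. By the Eckart–Young theorem and the strict gap in singular values, $p_j$ is the unique nearest matrix of rank at most $r$ to $p_j-G_j/\mu$. Its distance is $\|G_j/\mu\|$. Hence $s=p$. ∎

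*Proof of Theorem 3.2.* Let $p$ be a lower-level minimizer, and let $G=\nabla g(\theta+p)$.

If $\operatorname{rank}p_j<r$, every rank-one perturbation of $p_j$ is feasible, so $G_j=0$. If $\operatorname{rank}p_j=r$, then $(I+tM)p_j$ is feasible for all $t$ and $M$. Differentiating at $t=0$ gives $G_jp_j^\top=0$. In both cases $\operatorname{rank}G_j\le n-r$.

For the converse, use (7) to choose $p$ with $\nabla g(w)\perp T_p$. Then apply Lemma A.4 to $tp$ with $t$ large. ∎

### A.3 Proof of Theorem 4.2

Let $w_f,w_p$ be the least squares estimates from the two splits. Up to constants, $f=\frac12\|w-w_f\|_H^2$ and $g=\frac12\|w-w_p\|_H^2$. We use the notation
$$K=H^{-1/2}\mathcal C,\qquad x=H^{1/2}(w-w_p),\qquad\delta=H^{1/2}(w_f-w_p).$$
By Theorem 3.2, $w$ is inducible exactly when $x\in K$. We first compute the penalty.

**Lemma A.5.** *For every $w$,*
$$\inf_{p\in\mathcal A}\Big(g(w)-\inf_{s\in\mathcal A}g(w-p+s)\Big)=\tfrac12\operatorname{dist}(x,K)^2.$$

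*Proof.* Put $\mathcal B=H^{1/2}\mathcal A$ and $\psi=\operatorname{dist}(\cdot,\mathcal B)$. With $b=H^{1/2}p$, the expression in parentheses is $\frac12\|x\|^2-\frac12\psi(b-x)^2$. By (F1), it suffices to show that
$$\sup_{b\in\mathcal B}\psi(b-x)=h_K(x).$$

For the upper bound, let $y\notin\mathcal B$ have a nearest point $b'\in\mathcal B$. The first part of Theorem 3.2, applied to $s\mapsto\frac12\|y-H^{1/2}s\|^2$, gives $y-b'\in K$. Therefore, as $\epsilon\downarrow0$,
$$\psi(y-\epsilon x)\le\|y-b'-\epsilon x\|\le\psi(y)+\epsilon h_K(x)+O(\epsilon^2).$$
The function $t\mapsto\psi(b-tx)$ is Lipschitz and vanishes at $0$. Where it is differentiable and positive, its derivative is at most $h_K(x)$. Where it is differentiable and zero, its derivative is $0$. Integrating over $[0,1]$ gives $\psi(b-x)\le h_K(x)$.

For the lower bound, let $c$ be a nearest point to $x$ in $K$. We may assume $c\ne0$. For $t>0$, the point $tc\in K$ corresponds to an inducible vector. Hence some $b\in\mathcal B$ satisfies $\|tc+v\|\ge\|tc\|$ for all $v\in\mathcal B-b$. Equivalently, $\langle c,v\rangle\ge-\|v\|^2/(2t)$ for these $v$.

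Choose $v\in\mathcal B-b$ with $\|x+v\|=\psi(b-x)$. This is at most $\|x\|$, so $\|v\|\le2\|x\|$. Thus
$$\|c\|\,\psi(b-x)\ge\langle c,x+v\rangle\ge\|c\|^2-2\|x\|^2/t.$$
Let $t\to\infty$ and use $\|c\|=h_K(x)$. ∎

*Proof of Theorem 4.2.* By Lemma A.5, minimizing (2) over $p$ at fixed merged weights leaves
$$\min_x\ \min_{c\in K}\ \tfrac12\|x-\delta\|^2+\tfrac\lambda2\|x-c\|^2.$$
For fixed $c$, the minimizer is $x=\delta-\beta(\delta-c)$, with value $\frac\beta2\|\delta-c\|^2$. Hence $c=\Pi_K\delta$, which is almost surely unique. The reduced objective is continuous and coercive in $x$, so all minimizing sequences converge. With $R=\delta-\Pi_K\delta$,
$$H^{1/2}(\hat w_\lambda-w_f)=-\beta R.$$
Problem (1) gives the same formula with $\beta=1$.

The errors $\xi_f=H^{1/2}(w_f-w^*)$ and $\xi_p=H^{1/2}(w_p-w^*)$ are independent centered Gaussians. Their covariances are $\sigma^2I/N_f$ and $\sigma^2I/N_p$. Since $\delta=\xi_f-\xi_p$, we have $\mathbb E[\xi_f\mid\delta]=\alpha\delta$. By (F1) and homogeneity,
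$$\langle R,\delta\rangle=\|R\|^2,\qquad\mathbb E\|R\|^2=\sigma^2\kappa(H)\Big(\frac1{N_f}+\frac1{N_p}\Big).$$
Therefore
$$\mathbb E\|\xi_f-\beta R\|^2=\frac{\sigma^2d}{N_f}-(2\alpha\beta-\beta^2)\,\mathbb E\|R\|^2,$$
which is (5). Taking $\beta=1$ gives (4), because $(2\alpha-1)(N_f^{-1}+N_p^{-1})=N_f^{-1}-N_p^{-1}$. ∎

### A.4 Proof of Theorem 4.3

We first relate $\kappa$ to $\ell$.

**Lemma A.6.** *Let $M:\mathbb R^k\to\mathbb R^d$ be linear, let $K=\{u:Mu\in\mathcal C\}$, and let $z\sim\mathcal N(0,I_k)$. Then $\mathbb E\operatorname{dist}(z,K)^2\le\ell+2$.*

*Proof.* Since $0\in K$, we may assume that $m:=k-\ell-1\ge1$.

Every subspace of $\mathbb R^k$ of dimension $\ell+1$ contains a unit vector of $K$. Indeed, either $M$ has a nontrivial kernel on it, or its image has dimension $\ell+1$ and so contains a nonzero point of $\mathcal C$.

Thus the kernel of every $m\times k$ matrix contains a unit vector of $K$. The left side of Lemma A.1 is therefore zero, and
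$$\mathbb Eh_K(z)\ge\mathbb E\|z'\|\ge\sqrt{m-1}.$$
The last step uses $\operatorname{Var}\|z'\|\le1$, which follows from the Gaussian Poincaré inequality. By (F1) and Jensen's inequality, $\mathbb E\operatorname{dist}(z,K)^2\le k-(m-1)=\ell+2$. ∎

**Lemma A.7.** $\sup_H\kappa(H)\ge\ell$.

*Proof.* Let $E$ be a subspace of dimension $\ell$ with $E\cap\mathcal C=\{0\}$. Let $P$ be the orthogonal projection onto $E$. By compactness, there is $b$ with $\|PG\|\le b\|(I-P)G\|$ for all $G\in\mathcal C$.

Take $H^{1/2}=tP+(I-P)$ and $K=H^{-1/2}\mathcal C$. Every unit vector $u\in K$ has $\|Pu\|\le b/t$. Hence
$$h_K(z)\le\|(I-P)z\|+b\|z\|/t.$$
By (F1), $\liminf_{t\to\infty}\kappa(H)\ge d-(d-\ell)=\ell$. ∎

To bound $\ell$, we turn the rank condition into invertibility of a larger matrix.

Let $U=U_0\oplus U_1$ be a real graded space, and write $|u|\in\{0,1\}$ for the degree of a homogeneous vector. The symmetric group $S_{r^2}$ acts on $U^{\otimes r^2}$, with adjacent transpositions acting by
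$$u\otimes v\mapsto(-1)^{|u||v|}v\otimes u.$$
Let $Y$ be a Young symmetrizer of the $r\times r$ partition, normalized to be idempotent.

**Lemma A.8.** *If $\dim U_0=\dim U_1=m$, then $YU^{\otimes r^2}$ has dimension*
$$\Delta(m)=2^{r^2}\prod_{i,j=1}^r\frac{m+j-i}{r+j-i}.$$
*In particular, $\Delta(m)=0$ for $0\le m<r$. Also, $v_2(\Delta(n))\le r^2+r\lceil\log_2n\rceil$.*

*Proof.* The dimension is the multiplicity of the irreducible representation indexed by the square partition. A cycle of length $k$ contributes the factor $m(1+(-1)^{k-1})$ to the trace of a permutation. The Frobenius and Jacobi–Trudi formulas [17, I.7 and I.3] therefore give the dimension as
$$\det\big(q_{r-i+j}(m)\big)_{i,j\le r},\qquad\text{where}\quad\sum_{k\ge0}q_k(m)t^k=\Big(\frac{1+t}{1-t}\Big)^m.$$
Each $q_k$ is a polynomial in $m$ with leading term $(2m)^k/k!$. So the determinant is a polynomial of degree $r^2$. By the hook-length formula, its leading coefficient is
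$$2^{r^2}\det\Big(\frac1{(r-i+j)!}\Big)=\frac{2^{r^2}}{\prod_{i,j}(r+j-i)}.$$

Now let $m$ be an integer with $|m|<r$. The generating function is a ratio of two polynomials of degree $|m|$. So for $k>|m|$, the coefficient $q_k(m)$ is a fixed linear combination of the preceding $|m|$ coefficients. Each column with $j>|m|$ is then a combination of earlier columns, and the matrix has rank at most $|m|$.

The determinant thus vanishes at $m$ to order at least $r-|m|$. These orders sum to $r^2$, which proves the formula.

For the valuation, fix $i$. The products $\prod_j(n+j-i)$ and $\prod_j(r+j-i)$ each consist of $r$ consecutive positive integers below $2n$. For each power $2^a$ with $2\le2^a<2n$, their numbers of multiples of $2^a$ differ by at most one. There are $\lceil\log_2n\rceil$ such powers. Summing over $i$ gives the bound. ∎

**Lemma A.9.** *There is a linear map from $\mathbb R^d$ to real square matrices of size $\Delta(n)^L/2$ whose value at every $G\notin\mathcal C$ is invertible.*

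*Proof.* Let $V=\mathbb R^n\oplus\mathbb R^n$, graded by its two summands. Define
$$\gamma=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\widehat G_j=\begin{pmatrix}0&G_j\\G_j^\top&0\end{pmatrix}.$$
Put $k=Lr^2$. Divide the positions of $V^{\otimes k}$ into $L$ consecutive groups of size $r^2$, and let $j(i)$ be the group of position $i$. Set
$$\mathcal Q(G)=\sum_{i=1}^k\mathcal Q_i,\qquad\mathcal Q_i=\gamma^{\otimes(i-1)}\otimes\widehat G_{j(i)}\otimes I^{\otimes(k-i)}.$$

Since $\gamma\widehat G_j=-\widehat G_j\gamma$, the symmetric matrices $\mathcal Q_i$ anticommute with each other and with $\gamma^{\otimes k}$. Hence $\mathcal Q(G)^2=\sum_i\mathcal Q_i^2$, and
$$\ker\mathcal Q(G)=\bigotimes_{j=1}^L(\ker\widehat G_j)^{\otimes r^2}.\tag{8}$$

On two adjacent positions in group $j$, the operator $\widehat G_j\otimes I+\gamma\otimes\widehat G_j$ commutes with the signed transposition. Indeed, both compositions send $u\otimes v$ to
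$$(-1)^{|u||v|}\big(\widehat G_jv\otimes u+(-1)^{|v|}v\otimes\widehat G_ju\big).$$
The other $\mathcal Q_i$ act on these positions as $I\otimes I$ or $\gamma\otimes\gamma$, and these also commute with the transposition. Thus both $\mathcal Q(G)$ and $\gamma^{\otimes k}$ commute with $Y^{\otimes L}$. They preserve its image $\mathcal S$, which has dimension $\Delta(n)^L$.

Let $m_j=n-\operatorname{rank}G_j$. Both graded parts of $\ker\widehat G_j$ have dimension $m_j$. By (8) and Lemma A.8, the kernel of $\mathcal Q(G)$ on $\mathcal S$ has dimension $\prod_j\Delta(m_j)$. If $G\notin\mathcal C$, then some $m_j<r$, so this kernel is zero.

Finally, $\mathcal Q(G)$ exchanges the eigenspaces $\mathcal S_+$ and $\mathcal S_-$ of $\gamma^{\otimes k}$ in $\mathcal S$. They have equal dimension, because $\mathcal Q(G)$ is invertible on $\mathcal S$ for some $G$. The restriction $\mathcal Q(G):\mathcal S_+\to\mathcal S_-$ is the required map. ∎

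*Proof of Theorem 4.3.* Lemma A.6 with $M=H^{1/2}$, together with Lemma A.7, gives the first claim.

Let $E$ be a subspace that meets $\mathcal C$ only at $0$. Lemma A.9 maps it injectively onto a space of matrices whose nonzero members are invertible. By Lemmas A.2 and A.8,
$$\dim E\le2v_2\big(\Delta(n)^L/2\big)+2=2L\,v_2(\Delta(n))\le2Lr\big(r+\lceil\log_2n\rceil\big).$$

For the lower bound, first consider one block. Lemma A.2 gives a subspace of dimension $\rho(n)$ with no nonzero matrix of rank at most $n-r$. Fact (F2) gives one of dimension $r^2$, since the unit matrices of rank at most $n-r$ form a set of dimension $n^2-r^2-1$. The direct sum of $L$ such subspaces meets $\mathcal C$ only at $0$. For $L=r=1$, Lemma A.2 gives $\ell=\rho(n)$. ∎

*Proof of Remark 4.5.* Write $w_f-w_p=\Sigma^{1/2}z$, and apply Lemma A.6 with $M=H_p\Sigma^{1/2}$. Let $u$ be a nearest point to $z$ in $K$. Then $w=w_p+\Sigma^{1/2}u$ is inducible by Theorem 3.2. Hence
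$$\|\hat w_\infty-w_f\|_{H_f}\le\|\Sigma^{1/2}(z-u)\|_{H_f}.$$
Squaring and taking expectations proves the claim. ∎

### A.5 Proof of Theorem 4.4

The map $H^{1/2}$ preserves the rank of each block, so it preserves $\mathcal A$ and $\mathcal C$. We may therefore take $H=I$. By the Eckart–Young theorem and Lemma A.3,
$$\kappa(H)=L\sum_{i=1}^r\mathbb E\,s_{n+1-i}^2\le C_0Lr^3/n.$$

Problem (1) now separates over blocks, so consider one block. Put $c=\theta+p-w_p$. By Eckart–Young, the problem is to minimize $\|c-\delta\|^2$ over pairs $(c,p)$ with $\operatorname{rank}p\le r$ and
$$cp^\top=0,\qquad p^\top c=0,\qquad s_r(p)\ge\|c\|_{\rm op}.$$
Almost surely, $\delta$ is invertible.

Let $(c,p)$ be a local solution. We may assume that the last inequality is strict. If $p$ has rank $r$, we enlarge it slightly. Otherwise $c=0$, and we replace $p$ by a nearby matrix of rank $r$. In both cases the new pair has the same value and is still a local solution.

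Let $P$ and $Q$ be the orthogonal projections onto $\ker p^\top$ and $\ker p$. Varying $c$ gives $c=P\delta Q$. Rotating $p$ then shows that $(P,Q)$ locally maximizes $\|P\delta Q\|^2$ over pairs of projections of rank $n-r$.

For a symmetric matrix $A$, every local maximizer of $\operatorname{tr}(PA)$ over projections of fixed rank is global. Apply this to $A=\delta Q\delta^\top$, which has rank $n-r$. We obtain $(I-P)\delta Q=0$, and by symmetry $P\delta(I-Q)=0$. Thus $c$ consists of $n-r$ singular components of $\delta$.

Suppose that a retained singular value $a$ is smaller than a discarded one $b$. Rotate the retained left and right singular vectors by an angle $t$ toward the discarded ones. This replaces $a$ by $a\cos^2t+b\sin^2t>a$, contradicting local maximality. So $c$ retains the largest components and is globally optimal. ∎

### A.6 Proof of Theorem 4.7

The statements in this proof hold with probability tending to one.

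On a fixed ball $B$ around $w^*$, both losses are strongly convex and smooth, with fixed constants. By the separation condition, their global minimizers $w_f,w_p$ lie in $B$. Define $\xi_f,\xi_p,\delta,K$ as in Appendix A.3. By Taylor expansion, $\sqrt N\xi_f$ and $\sqrt N\xi_p$ converge to independent centered Gaussians with covariances $\sigma^2I/(1-\alpha)$ and $\sigma^2I/\alpha$.

By separation again, there is a smaller fixed ball $B'$ such that $\{g\le g(w)\}\subset B$ for all $w\in B'$. Hence (3) holds on $B'$. A point $w\in B'$ is therefore inducible exactly when
$$c(w):=H^{-1/2}\nabla g(w)\in K.$$
The point $w_p$ is inducible, and the compact set $\{f\le f(w_p)\}$ lies within $O_P(N^{-1/2})$ of $w^*$. So a solution exists, and every solution lies in this set.

For $w=w^*+O_P(N^{-1/2})$, Taylor expansion gives
$$c(w)=H^{1/2}(w-w_p)+o_P(N^{-1/2}),\qquad f(w)-f(w_f)=\tfrac12\|c(w)-\delta\|^2+o_P(N^{-1}).$$
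By strong convexity of $g$, there is a point $w=w^*+O_P(N^{-1/2})$ for which $c(w)$ is a nearest point to $\delta$ in $K$. Comparing $\hat w$ with this inducible point gives
$$N\|c(\hat w)-\delta\|^2\le N\operatorname{dist}(\delta,K)^2+o_P(1).$$

The sequence $\sqrt N(\xi_f,\xi_p,c(\hat w))$ is tight. In any subsequential limit $(\bar\xi_f,\bar\xi_p,\bar c)$, the point $\bar c$ is nearest to $\bar\xi_f-\bar\xi_p$ in $K$. By (F1), this determines $\bar c$ almost surely. Hence
$$\sqrt NH^{1/2}(\hat w-w^*)\ \Rightarrow\ \bar\xi_p+\Pi_K(\bar\xi_f-\bar\xi_p).$$
The second moment of the limit is given by (4), with $1-\alpha$ and $\alpha$ in place of $N_f$ and $N_p$. ∎

### A.7 Proof of Theorem 4.8

Write $X=X_p$ and $m=N_p$. Whether $w$ is inducible depends only on its residual $e=X(w-w^*)$. Let $\mathcal R\subset\mathbb R^m$ be the set of inducible residuals.

**Lemma A.10.** *If $d'<m\le d$, then for almost every $X$ the closure of $\mathcal R$ is $\{e:X^\top e\in\mathcal C\}$.*

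*Proof.* One inclusion follows from Theorem 3.2, and clearly $0\in\mathcal R$. We prove the other inclusion in three steps.

*Step 1.* Fix a countable dense set $\mathcal P\subset\mathcal A^\circ$. For $p\in\mathcal P$, consider the closure of $\{v/\|v\|:0\ne v\in\mathcal A-p\}$. It is a compact semialgebraic set of dimension at most $d'$.

By (F2), for almost every $X$ and every $p\in\mathcal P$, there is $\mu_p>0$ with $\|Xv\|^2\ge\mu_p\|v\|^2$ on $\mathcal A-p$. The same bound holds on $\mathcal A-tp=t(\mathcal A-p)$. Lemma A.4, with $t$ large, now gives $(XT_p)^\perp\subset\mathcal R$ for every $p\in\mathcal P$.

*Step 2.* Let $p\in\mathcal A^\circ$ be such that $X$ is injective on $T_p$. Then $(XT_{p'})^\perp$ varies continuously for $p'$ near $p$. By Step 1, $(XT_p)^\perp\subset\overline{\mathcal R}$.

*Step 3.* Let
$$\mathcal I_X=\{(p,e)\in\mathcal A^\circ\times(\mathbb R^m\setminus\{0\}):\ e\perp XT_p\}.$$
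For fixed $(p,e)$, membership imposes $d'$ independent linear conditions on $X$. The triples $(X,p,e)$ thus form a manifold of dimension $md+m$. By Sard's theorem, for almost every $X$ the set $\mathcal I_X$ is a manifold of dimension $m$.

Call $(p,e)$ exceptional if $Xv=0$ for some unit vector $v\in T_p$. For fixed $(p,e,v)$, the conditions $e\perp XT_p$ and $Xv=0$ are $d'+m-1$ independent linear conditions on $X$. The quadruples $(X,p,e,v)$ therefore form a semialgebraic set of dimension
$$md+(2d'+m-1)-(d'+m-1)=md+d'.$$
So for almost every $X$, the exceptional pairs form a set of dimension at most $d'<m$. The remaining pairs are dense in $\mathcal I_X$. Step 2 and (7) complete the proof. ∎

*Proof of Theorem 4.8.* For almost every design, $Z=\ker X_f$ has dimension $d-N_f$, and $X$ maps $Z$ onto $\mathbb R^m$. The vector $w^*$ is inducible and has $f(w^*)=0$. So the merged weights of the solutions are the vectors $w^*-u$ with $u\in Z$ and $-Xu\in\mathcal R$. Since $X|_Z$ is an open map, their closure is $w^*-K$, where
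$$K=\{u\in Z:-Xu\in\overline{\mathcal R}\}.$$

If $m\le Lnr$, fix a linear subspace of $\mathcal A$ of dimension $Lnr$. Almost every $X$ maps it onto $\mathbb R^m$, so every lower-level minimizer has zero residual. Thus $K=Z\cap\ker X$, which has codimension $m$ in $Z$.

If $m>d'$, Lemma A.10 gives $K=\{u\in Z:X^\top Xu\in\mathcal C\}$.

In both cases $K$ is a closed symmetric cone. Let $z$ be the orthogonal projection of $w^*$ onto $Z$, which is a standard Gaussian vector in $Z$. For $u\in Z$,
$$\|w^*-u\|^2=\|w^*-z\|^2+\|z-u\|^2.$$
Hence $\hat w=w^*-\Pi_Kz$, which is almost surely unique. By (F1),
$$\mathbb E\|\hat w-w^*\|^2=d-N_f-\mathbb E\operatorname{dist}(z,K)^2.$$
The last expectation equals $m=N_p$ in the first case. In the second case it is at most $\ell+2$, by Lemma A.6. ∎
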